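\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Tracking Speed of Sparse One-Step-Ahead Optimal Control on
Fully Targeted DeGroot Networks: Budget Saturation and the Cost of Myopia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse one-step-ahead optimal control, introduced by Gentil and Bhaya, applies
one shared action with penalty \(\gamma\) to the best set of at most \(r\) out
of \(n\) agents. This paper determines the worst-case speed of its closed loop
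on time-varying DeGroot networks, when every agent is a target and the goal is
a consensus. On doubly stochastic networks, one plus the worst-case time
constant has order \(n(r+\gamma)/r^2+\gamma+\ln r\). For fixed \(\gamma\),
budgets above \(n/\ln n\) therefore gain only a constant factor. The logarithm
is attained without any social interaction, by an exactly self-similar
trajectory on which the controller serves logarithmically many scales in turn
forever. On the same networks, for \(\gamma\le1\), large \(n\) and initial
errors at most one, the worst-case time to reach a small root-mean-square error
\(\epsilon\) has order
\(\ln(1/\epsilon)\,(n/r+\min\{\ln n,\ln(1/\epsilon)\})\).

On arbitrary DeGroot networks with \(n\ge3\), the worst-case time constant is
within \(6\) of \(2\sqrt{(1+\gamma)(n+\gamma)}\) if \(r=n\), and is infinite if
\(r<n\). For \(r=n\), a threshold rule with the same actuator has time constant
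below \(5\) on every DeGroot network. The factors \(\ln n\) and \(\sqrt n\) are
thus caused by one-step optimization itself.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

The DeGroot model \cite{DeGroot} describes opinion formation by repeated
averaging, and the Friedkin--Johnsen (FJ) model \cite{FJ} adds attachment to
prejudices. One-step-ahead optimal control (OSAOC) \cite{KB} steers such models
by minimizing the predicted cost of the next update. Gentil and Bhaya study it
for fixed influence directions in \cite{GBfixed} and introduce a sparse version
in \cite{GB}. There the dynamics, in the DeGroot case, are
\[
    x(k+1)=W(k)x(k)+b(k)u(k),
\]
and the controller chooses both a binary vector \(b(k)\) with at most \(r\)
ones and a scalar \(u(k)\). Sorting the residuals solves this problem exactly.

We ask how fast the resulting closed loop is, and how much speed a larger
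budget buys. For doubly stochastic networks in which all agents are targets,
the certificate of \cite{GB} gives a time constant of at most \(2n(1+\gamma)\).
It uses only singleton supports and does not involve \(r\), whose effect is
examined there by simulation. For other DeGroot networks that certificate needs
\(\|W(k)\|_2\) to be close to one. Paul et al.\ \cite{Paul} obtain convergence
rates, and Gr\"unter, Johansson, and Fontan \cite{GJF} prove that a greedy
policy is optimal over a whole horizon, but in those models each agent receives
its own input.

The closest mathematical work concerns greedy approximation. With \(W(k)=I\)
and \(\gamma=0\), sparse OSAOC is matching pursuit \cite{MZ} over indicator
vectors. For the related ternary and sign dictionaries, Kolda and O'Leary
\cite{KO} and Guo et al.\ \cite{Guo} show that each step removes at least a
fraction \(1/n\) of the squared error, where \(n\) is the ambient dimension.
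Testing a vector against indicators is known to lose a logarithm, with extremal
profile \(i^{-1/2}\); see Bollob\'as and Nikiforov \cite{BN} and Bilu and
Linial \cite{BL}. Our one-step estimate adapts that observation to a budget and
a penalty.

A bad vector for one step does not give a slow trajectory, because the step
destroys the profile. The main task is to construct a state that regenerates
itself under the exact optimizer. As in lower bounds for matching pursuit
\cite{KS}, we prescribe the greedy choices and then verify them. In that
literature the dictionary is part of the construction. Here it is fixed, and
each choice must beat all other subsets of agents.

The results, all for a full target set and a consensus goal, are as follows.
\begin{enumerate}
\item \textbf{A persistent logarithmic slowdown.}
For \(W=I\), fixed \(\gamma\) and large \(r\), we construct a trajectory with a
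unique optimal support at every step and time constant of order \(\ln r\)
(Theorem~\ref{thm:orbit}).

\item \textbf{Matching bounds on doubly stochastic networks.}
We determine one plus the worst-case time constant up to absolute factors for
all \(n,r,\gamma\) (Theorem~\ref{thm:ds}). For \(\gamma\le1\), large \(n\) and
small \(\epsilon\), we also determine the order of the settling time from
bounded initial errors. It is \(\ln^2(1/\epsilon)\) when \(r=n\ge1/\epsilon\)
(Theorem~\ref{thm:settling}).

\item \textbf{The leading constant on general DeGroot networks.}
With \(r=n\ge3\), tracking is exponential without any connectivity or
periodicity assumption, and we find the worst-case time constant to within an
additive constant. With \(r<n\) no uniform rate exists (Theorem~\ref{thm:rs}).

\item \textbf{The cost of myopia.}
With \(r=n\), a threshold rule using the same actuator avoids both the
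logarithmic and the square-root loss (Proposition~\ref{prop:threshold}).
\end{enumerate}

Section~\ref{sec:onestep} treats a single step and Section~\ref{sec:orbit}
builds the slow trajectory. Sections~\ref{sec:ds} and~\ref{sec:rs} cover the
two network classes, and Section~\ref{sec:comparison} gives the comparison.

\section{Sparse One-Step-Ahead Control and Its Gain}
\label{sec:onestep}

Let every \(W(k)\) be row-stochastic, let all \(n\) agents be targets, and let
the goal be \(g=\xi\one\). Write \(e(k):=g-x(k)\), and let \(\one_S\) be the
indicator vector of \(S\). The closed loop is
\begin{equation}
    c(k)=W(k)e(k),\qquad e(k+1)=c(k)-u(k)\one_{S(k)},
    \label{eq:loop}
\end{equation}
where \((S(k),u(k))\) is any minimizer of
\(\|c(k)-u\one_S\|_2^2+\gamma u^2\) over \(|S|\le r\) and \(u\in\mathbb R\).
Here \(1\le r\le n\). We allow \(\gamma\ge0\), so that matching pursuit is
included. As shown in \cite{GB}, the best action on a nonempty support and the
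resulting decrease in cost are
\begin{equation}
    u=\frac{\sum_{i\in S}c_i}{|S|+\gamma},
    \qquad
    V(S)=\frac{\bigl(\sum_{i\in S}c_i\bigr)^2}{|S|+\gamma}
        =u^2(|S|+\gamma).
    \label{eq:gain}
\end{equation}
We call \(V(S)\) the \emph{gain}. The controller maximizes it, and its maximum
\(V^\star\) satisfies
\begin{equation}
    \|e(k+1)\|_2^2\le\|c(k)\|_2^2-V^\star.
    \label{eq:descent}
\end{equation}

\begin{definition}[Time constants]
The \emph{time constant} of a trajectory is \(1/\ln(1/\varrho)\), where
\(\varrho:=\limsup_k\|e(k)\|_2^{1/k}\). It is \(0\) if \(\varrho=0\) and
\(\infty\) if \(\varrho\ge1\). Its suprema over initial states, choices among
tied optimizers, and doubly stochastic or row-stochastic sequences \(W(k)\) are
denoted by \(\tau_{\rm ds}(n,r,\gamma)\) and \(\tau_{\rm rs}(n,r,\gamma)\),
respectively.
\end{definition}

We write \(X\asymp Y\) if \(X/Y\) lies between two positive absolute constants.
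We repeatedly use the fact that \(\varrho=1-1/\mu\), with \(\mu\ge1\), gives a
time constant in \([\mu-1,\mu]\).

\subsection{Threshold Structure of Optimal Supports}

\begin{lemma}[Half-amplitude threshold]
\label{lem:threshold}
Let \(c\ne0\) and let \((S,u)\) be optimal. Then \(u\ne0\) and
\(S\subseteq\{i:c_i/u>1/2\}\), with equality if \(r=n\). Consequently
\(|e_i(k+1)|\le|c_i(k)|\) for all \(i\), and \(\|e(k)\|_\infty\) is
nonincreasing.
\end{lemma}

\begin{proof}
Some singleton has positive gain, so \(u\ne0\). At fixed \(u\), including agent
\(i\) changes the cost by \(u^2(1-2c_i/u)\). Removing an agent is always
feasible, and adding one is feasible if \(r=n\). Hence \(c_i/u\ge1/2\) on
\(S\), and \(c_i/u\le1/2\) off \(S\) if \(r=n\). If equality held in either
case, changing the membership of \(i\) would give a second optimizer with the
same \(u\). Both supports would satisfy \(\sum_{j\in S}(c_j-u)=\gamma u\),
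which forces \(c_i=u\), a contradiction. The last assertions follow from
\eqref{eq:loop}.
\end{proof}

\subsection{How Much Does One Step Remove?}

\begin{lemma}[Budget-dependent gain]
\label{lem:gain}
Every residual satisfies \(\|c\|_2^2\le\Theta V^\star\), where
\begin{equation}
    \Theta:=2(1+\gamma)+\tfrac12\ln r+\frac{(n-r)(r+\gamma)}{r^2}.
    \label{eq:Theta}
\end{equation}
If also \(\gamma\le1\), \(\|c\|_\infty\le1\) and
\(\|c\|_2^2\ge n\epsilon^2>0\), then
\begin{equation}
    \|c\|_2^2\le8\bigl(1+n/r+\ln(4/\epsilon^2)\bigr)V^\star.
    \label{eq:bounded_gain}
\end{equation}
\end{lemma}

\begin{proof}
Fix a sign, and let \(a_1\ge\cdots\ge a_n\) be the magnitudes of the entries of
that sign, padded with zeros. By \eqref{eq:gain},
\begin{equation}
    a_1+\cdots+a_s\le\sqrt{V^\star(s+\gamma)},\qquad s\le r.
    \label{eq:partial}
\end{equation}
Put \(\omega_1=\sqrt{1+\gamma}\) and
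\(\omega_s=\sqrt{s+\gamma}-\sqrt{s-1+\gamma}\) for \(s\ge2\). Summation by
parts gives \(\sum_{s\le r}a_s^2\le\sqrt{V^\star}\sum_{s\le r}a_s\omega_s\).
Two applications of the Cauchy--Schwarz inequality yield
\[
    \sum_{s\le r}a_s^2
    \le V^\star\sum_{s\le r}\omega_s^2
    \le V^\star\Bigl(1+\gamma+\int_1^r\frac{dt}{4(t+\gamma)}\Bigr)
    \le V^\star\bigl(1+\gamma+\tfrac14\ln r\bigr).
\]
After this is done for both signs, at most \(n-r\) nonzero entries remain. By
\eqref{eq:partial}, each has square at most \(V^\star(r+\gamma)/r^2\). This
proves the first bound.

For the second, let \(m=\lfloor n\epsilon^2/4\rfloor\). The \(m\) largest
entries of the two signs together contribute at most \(2m\le\|c\|_2^2/2\). By
\eqref{eq:partial}, \(a_s^2\le2V^\star/\min\{s,r\}\) for every \(s\). Hence
\[
    \tfrac12\|c\|_2^2
    \le4V^\star\sum_{s=m+1}^n\Bigl(\frac1s+\frac1r\Bigr)
    \le4V^\star\Bigl(1+\ln\frac4{\epsilon^2}+\frac nr\Bigr).
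    \qedhere
\]
\end{proof}

\section{A Self-Similar Slow Trajectory}
\label{sec:orbit}

Take \(W=I\), \(\gamma=0\) and \(r=n=3\). At the state \((2,1,-1)\), the
optimal support is \(\{1,2\}\), with gain \(9/2\). The next state is
\[
    (\tfrac12,-\tfrac12,-1)=-\tfrac12\,(-1,1,2),
\]
so the pattern repeats with reversed sign and half the size.

We superpose \(L\) copies of this pattern, called \emph{levels}. Each level has
many more agents and much smaller errors than the preceding one, so that all
offer comparable gains. A step then makes substantial progress on only one
level. The levels still interact, because a support contains every larger error
of its sign. They must therefore be tuned to decay at exactly the same rate,
and nearby levels must have well-separated gains. We obtain the first property
from a contraction argument and the second by ordering the steps along an
irrational rotation.

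\begin{theorem}[Persistent logarithmic slowdown]
\label{thm:orbit}
There is an absolute constant \(C_0>1\) with the following property. Let
\(L\ge1\) be an integer, \(\gamma\ge0\), \(n\ge r\ge(1+\gamma)C_0^L\), and
\(W(k)\equiv I\). Then there is an initial error with \(\|e(0)\|_\infty=1\) and
\(\|e(0)\|_2^2\ge rC_0^{-L}\) for which the optimal support is unique at every
step and
\[
    e(k+L)=-\rho\,\Pi e(k),\qquad k\ge0,
\]
for a permutation matrix \(\Pi\) and some \(\rho\in[1/3,2/3]\). Its time
constant is at least \(L/\ln3\).
\end{theorem}

The proof occupies the rest of this section. Let \(K\) be a sufficiently large
absolute constant. All constants in \(O(\cdot)\) below are absolute; in
particular they do not depend on \(K\) or \(L\). Set
\[
    C_0:=48K^5,\qquad
    \sigma:=\frac{r}{4(3K^2)^L},\qquad
    s_j:=\sigma(3K^2)^j.
\]
The hypothesis on \(r\) gives
\begin{equation}
    \delta:=(1+\gamma)/\sigma\le K^{-3}4^{-L}.
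    \label{eq:delta}
\end{equation}

\subsection{The Prescribed Supports and Actions}

Level \(j\in\{1,\ldots,L\}\) consists of groups \(A_j^+\) and \(A_j^-\) of
\(p_j\) agents each, and a group \(B_j\) of \(q_j\) agents. All groups are
disjoint. We will have \(0<p_j,q_j\le s_j\), so the first \(j\) levels contain
at most \(4s_j\) agents. As \(4s_L=r\), every union of groups is an admissible
support. The remaining agents have zero error.

An \emph{event} is a pair \((j,w)\) with \(1\le j\le L\) and \(w\in\mathbb Z\).
It has level \(j\), sign \((-1)^w\), and phase
\[
    t(j,w):=w-j\theta,\qquad \theta:=\log_43\in(0,1).
\]
The phases are distinct because \(\theta\) is irrational. We order events by
phase, writing \(\prec\), and each event will be one control step. At phase
\(t\), the \emph{pending} event of level \(j\) is its first event of phase at
least \(t\), namely \((j,\lceil t+j\theta\rceil)\). The pending events are
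exactly those with phase in \([t,t+1)\).

Give \(A_j^\pm\) the permanent label \(\pm\), and label \(B_j\) by the sign of
the pending event of level \(j\). Define \(S_{j,w}\) as the union of the groups
of levels \(1,\ldots,j\) whose label at phase \(t(j,w)\) is \((-1)^w\). Let
\(\Pi\) exchange \(A_j^+\) and \(A_j^-\) for every \(j\). Then:
\begin{enumerate}
\item[(S1)] On level \(j\), the set \(S_{j,w}\) consists of \(B_j\) and the
group \(A_j^\pm\) of sign \((-1)^w\).
\item[(S2)] \(S_{j,w+1}=\Pi S_{j,w}\), since a unit shift of phase reverses all
pending signs.
\item[(S3)] \(S_{j+1,w}\) and \(S_{j,w}\) agree on level \(j\), since \((j,w)\)
is pending at phase \(t(j+1,w)=t(j,w)-\theta\).
\end{enumerate}

The actions depend on a parameter \(y\in\mathbb R^L\) with
\(\|y\|_\infty\le1/K\):
\begin{equation}
    u_{j,w}:=v_j(-\rho)^w,\qquad
    \rho:=\frac12+\frac{y_1}{K},\qquad
    v_1:=\frac1K,\qquad
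    \frac{v_{j-1}}{v_j}:=K\exp(y_j)\quad(j\ge2).
    \label{eq:actions}
\end{equation}
Define the state before an event \(\alpha\) as the sum of all remaining
interventions,
\begin{equation}
    e^\alpha:=\sum_{\beta\succeq\alpha}u_\beta\one_{S_\beta}.
    \label{eq:state}
\end{equation}
The series converges geometrically. The state before the next event is
\(e^\alpha-u_\alpha\one_{S_\alpha}\), and (S2) gives
\(e^{(j,w+1)}=-\rho\Pi e^{(j,w)}\). It remains to choose \(p_j,q_j,y\) so that
\((S_\alpha,u_\alpha)\) is the unique optimizer at \(e^\alpha\).

Fix \(\alpha\), and let \(\hat u_j\) be the action of the pending event of
level \(j\) at phase \(t(\alpha)\). The pending indices \(w\) of consecutive
levels increase by \(0\) or \(1\). Thus \(|\hat u_{j+1}/\hat u_j|\) lies
between \(0.4/K\) and \(2/K\), and
\begin{equation}
    |\hat u_{j+1}|\le\frac2K|\hat u_j|,\qquad
    s_j|\hat u_j|\le\frac1K\,s_{j+1}|\hat u_{j+1}|.
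    \label{eq:separation}
\end{equation}
Supports of levels \(j\) and \(l\) share at most \(4s_{\min\{j,l\}}\) agents.
Therefore, for all \(w,w'\),
\begin{equation}
    |\hat u_l|\,|S_{j,w}\cap S_{l,w'}|
    \le4(2/K)^{|l-j|}s_j|\hat u_j|.
    \label{eq:interaction}
\end{equation}

Consider, in this order, the group \(A_j^\pm\) of the pending sign, the group
\(B_j\), and the other group \(A_j^\mp\). By (S1), the events of level \(j\)
contribute \(\hat u_j/(1-\rho^2)\), \(\hat u_j/(1+\rho)\) and
\(-\rho\hat u_j/(1-\rho^2)\) to their entries in \eqref{eq:state}. Levels
\(l<j\) contribute nothing, and levels \(l>j\) contribute \(O(|\hat u_j|/K)\).
The three entries of \(e^\alpha\) are therefore
\begin{equation}
    \hat u_j\bigl(\tfrac43+O(1/K)\bigr),\qquad
    \hat u_j\bigl(\tfrac23+O(1/K)\bigr),\qquad
    \hat u_j\bigl(-\tfrac23+O(1/K)\bigr).
    \label{eq:shape}
\end{equation}
They do not depend on the group sizes, and their signs equal the labels.

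\subsection{Tuning the Group Sizes and the Actions}

By \eqref{eq:gain} and \eqref{eq:state}, \(u_\alpha\) is the best action on
\(S_\alpha\) exactly when
\(\sum_{\beta\succ\alpha}u_\beta|S_\alpha\cap S_\beta|=\gamma u_\alpha\).
By (S2) it suffices to impose this for \(\alpha=(j,0)\). We obtain the \(L\)
equations
\begin{equation}
    H_j(y):=\sum_{l=1}^LH_{jl}=\frac{\gamma}{s_j},
    \qquad
    H_{jl}:=\frac{v_l}{v_js_j}
    \sum_{w>(l-j)\theta}(-\rho)^w|S_{j,0}\cap S_{l,w}|.
    \label{eq:consistency}
\end{equation}

\begin{lemma}[Exact consistency]
\label{lem:consistency}
There are integers \(p_j,q_j=s_j(\frac12+O(1/K))\) and a vector \(y\) with
\(\|y\|_\infty=O(K\delta)\) such that \eqref{eq:consistency} holds and
\(|S_{j,w}|+\gamma=s_j(1+O(\delta))\).
\end{lemma}

\begin{proof}
\emph{Step 1: real sizes.}
Set \(y=0\), and temporarily treat the sizes as real weights. We choose them
recursively so that \(|S_{j,0}|=s_j\) and \(H_j(0)=0\). Note that
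\begin{equation}
    s_jH_j=\sum_{i\in S_{j,0}}\bigl(e^{(j,0)}_i/u_{j,0}-1\bigr)
    \label{eq:Hsum}
\end{equation}
is linear in the sizes and involves only levels \(1,\ldots,j\). Suppose
\(0<p_l,q_l\le s_l\) for \(l<j\). By \eqref{eq:separation} and
\eqref{eq:shape}, the two requirements form a linear system
\[
    p_j+q_j=s_j\bigl(1+O(K^{-2})\bigr),\qquad
    \bigl(\tfrac13+O(1/K)\bigr)p_j-\bigl(\tfrac13+O(1/K)\bigr)q_j=O(s_j/K).
\]
Its solution satisfies \(p_j,q_j=s_j(\frac12+O(1/K))\in(0,s_j]\). Only the
bounds \(0<p_l,q_l\le s_l\) were used, so the constants do not grow with \(j\).

\emph{Step 2: rounding.}
Round all sizes down, and keep them fixed from now on. This changes
\(|S_{j,0}|\) by at most \(2j=O(s_j/\sigma)\), which gives the last claim of
the lemma. By \eqref{eq:Hsum} and \eqref{eq:separation}, it changes \(H_j(0)\)
by
\[
    O\Bigl(\sum_{l\le j}\frac{|\hat u_l|}{s_j|\hat u_j|}\Bigr)
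    =O\Bigl(\sum_{l\le j}\frac{K^{l-j}}{s_l}\Bigr)=O(1/\sigma).
\]
Hence \(H_j(0)-\gamma/s_j=O(\delta)\) for all \(j\).

\emph{Step 3: the Jacobian.}
The following estimates hold throughout \(\|y\|_\infty\le1/K\). For
\(d=|l-j|\ge1\), the series defining \(H_{jl}\) starts at the pending index
\(\lceil(l-j)\theta\rceil\), of magnitude at most \(d\). Thus
\eqref{eq:interaction} gives
\begin{equation}
    H_{jl}=O\bigl((2/K)^d\bigr),\qquad
    \partial_\rho H_{jl}=O\bigl(d(2/K)^d\bigr).
    \label{eq:far}
\end{equation}
By (S2), the diagonal term is
\[
    H_{jj}=\frac{\rho^2|S_{j,0}|-\rho|S_{j,0}\cap S_{j,1}|}{s_j(1-\rho^2)}.
\]
Here \(|S_{j,0}|/s_j=1+O(1/K)\), and
\(|S_{j,0}\cap S_{j,1}|/s_j=\frac12+O(1/K)\) by (S1). Therefore
\begin{equation}
    H_{jj}=O(1/K),\qquad \partial_\rho H_{jj}=\tfrac23+O(1/K).
    \label{eq:diagonal}
\end{equation}
For \(l=j+1\) the series runs over \(w\ge1\). By (S3), replacing \(S_{j+1,w}\)
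by \(S_{j,w}\) changes each intersection by \(O(s_j/K^2)\). For \(l=j-1\) the
series runs over \(w\ge0\), and replacing \(S_{j,0}\) by \(S_{j-1,0}\) changes
each intersection by \(O(s_{j-1}/K^2)\). Consequently
\begin{equation}
\begin{aligned}
    H_{j,j+1}&=\frac{v_{j+1}}{v_j}\bigl(H_{jj}+O(K^{-2})\bigr)=O(K^{-2}),\\
    H_{j,j-1}&=\frac{v_{j-1}s_{j-1}}{v_js_j}
       \Bigl(\frac{|S_{j-1,0}|}{s_{j-1}}+H_{j-1,j-1}+O(K^{-2})\Bigr)
       =\frac{1+O(1/K)}{3K}.
\end{aligned}
\label{eq:neighbors}
\end{equation}
So, to leading order, a level is coupled only to its predecessor.

We have \(\partial_{y_1}=K^{-1}\partial_\rho\). For \(i\ge2\), the derivative
\(\partial_{y_i}H_{jl}\) equals \(H_{jl}\) if \(l<i\le j\), equals \(-H_{jl}\)
if \(j<i\le l\), and vanishes otherwise. In particular it is nonzero for at
most \(|l-j|\) indices \(i\ge2\). Since \(\sum_{d\ge2}d(2/K)^d=O(K^{-2})\),
estimates \eqref{eq:far}--\eqref{eq:neighbors} give
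\[
    \|3K\,DH(y)-J\|_\infty=O(1/K),
\]
where \((Jy)_1:=2y_1\) and \((Jy)_j:=2y_1+y_j\) for \(j\ge2\). The matrix \(J\)
satisfies \(\|J^{-1}\|_\infty\le2\) for every \(L\).

\emph{Step 4: correction.}
The map
\(\Psi(y):=y-3KJ^{-1}\bigl(H_j(y)-\gamma/s_j\bigr)_{j=1}^L\)
is therefore \(\frac12\)-Lipschitz on the cube \(\|y\|_\infty\le1/K\). Step~2
and \eqref{eq:delta} give \(\|\Psi(0)\|_\infty=O(K\delta)\le1/(2K)\), so
\(\Psi\) maps the cube into itself. Its fixed point solves
\eqref{eq:consistency} and has norm at most \(2\|\Psi(0)\|_\infty\).
\end{proof}

\subsection{Global Optimality of the Prescribed Supports}

Fix the data of Lemma~\ref{lem:consistency}. The gain of \(S_\alpha\) at
\(e^\alpha\) is \(G_\alpha:=u_\alpha^2(|S_\alpha|+\gamma)\).

\begin{lemma}[Separation of gains]
\label{lem:gap}
If \(\beta\prec\beta'\) are pending at the same phase and their levels differ
by \(d\ge1\), then \(G_\beta\ge(1+\frac123^{-d})G_{\beta'}\).
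\end{lemma}

\begin{proof}
At \(y=0\) one has \(u_{j,w}^2s_j=\sigma3^j4^{-w}=\sigma4^{-t(j,w)}\). The
ratio of these nominal gains for \(\beta\) and \(\beta'\) exceeds one. It has
the form \(3^d/4^a\) or \(4^a/3^d\), with an integer \(0\le a\le d\). In both
cases the denominator is at most \(3^d\), so the ratio is at least
\(1+3^{-d}\). By \eqref{eq:actions} and Lemma~\ref{lem:consistency}, the
logarithm of the true ratio differs from that of the nominal ratio by
\[
    O(d\|y\|_\infty+\delta)=O(K^{-2}d\,4^{-L})=O(K^{-2}3^{-d}),
\]
where we used \eqref{eq:delta} and \(d\le L\). The claim follows for large
\(K\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
Fix an event \(\alpha\) of level \(j\). We show that \(S_\alpha\) is the unique
optimal support at \(e^\alpha\) even without the budget constraint.

By Lemma~\ref{lem:threshold}, an unconstrained optimal support consists of all
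entries of one sign above some magnitude. Let \(i\) be the largest level that
it meets. By \eqref{eq:separation} and \eqref{eq:shape}, it contains all groups
of its sign in levels below \(i\). On level \(i\) it contains one of the
following: the \(A\)-group opposite to the pending sign; the \(A\)-group of the
pending sign; or the latter together with \(B_i\). The corresponding gains are
\[
    s_i\hat u_i^2\bigl(\tfrac29+O(1/K)\bigr),\qquad
    s_i\hat u_i^2\bigl(\tfrac89+O(1/K)\bigr),\qquad
    s_i\hat u_i^2\bigl(1+O(1/K)\bigr).
\]
Only the third set, which we call \(D_i\), can be optimal. Since labels equal
signs, \(D_j=S_\alpha\), with gain \(G_\alpha\).

Let \(i\ne j\), and let \(\beta\) be the pending event of level \(i\). The
events \(\alpha'\) with \(\alpha\preceq\alpha'\prec\beta\) are pending events
of distinct levels other than \(i\). Let \(d\ge1\) be the least distance from
their levels to \(i\), attained by \(\alpha^*\). By \eqref{eq:interaction},
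\[
    \one_{S_\beta}^\top(e^\alpha-e^\beta)
    =\sum_{\alpha\preceq\alpha'\prec\beta}u_{\alpha'}|S_{\alpha'}\cap S_\beta|
    =O\bigl((2/K)^ds_i|\hat u_i|\bigr).
\]
The sets \(D_i\) and \(S_\beta\) differ only in groups \(B_l\), \(l<i\), whose
label changes between \(\alpha\) and \(\beta\). Such levels satisfy
\(l\le i-d\). By \eqref{eq:separation} and \eqref{eq:shape}, these groups
contain \(O(K^{-d}s_i)\) agents, whose entries in \(e^\alpha\) have total
magnitude \(O(K^{-d}s_i|\hat u_i|)\). Finally,
\(\one_{S_\beta}^\top e^\beta=(|S_\beta|+\gamma)\hat u_i\) by
Lemma~\ref{lem:consistency}. Hence, at the state \(e^\alpha\),
\[
    V(D_i)=G_\beta\bigl(1+O((2/K)^d)\bigr)
    <\bigl(1+\tfrac123^{-d}\bigr)G_\beta
    \le G_{\alpha^*}\le G_\alpha.
\]
The strict inequality holds for all \(d\ge1\) once \(K\) is large, and the last
two inequalities follow from Lemma~\ref{lem:gap}.

Thus the states \eqref{eq:state}, listed in order from any starting event, form
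the unique closed-loop trajectory. Advancing by \(L\) events replaces \((j,w)\)
by \((j,w+1)\), so \(e(k+L)=-\rho\Pi e(k)\). By \eqref{eq:shape},
\(\|e(0)\|_\infty\le2|\hat u_1|\), while level one alone gives
\(\|e(0)\|_2^2\ge s_1\hat u_1^2\). The closed loop is invariant under scaling.
After normalizing to \(\|e(0)\|_\infty=1\), we obtain
\(\|e(0)\|_2^2\ge s_1/4\ge\sigma\ge rC_0^{-L}\).
\end{proof}

\section{Tracking over Doubly Stochastic Networks}
\label{sec:ds}

\subsection{The Time Constant and Budget Saturation}

\begin{theorem}[Order of the worst-case time constant]
\label{thm:ds}
Let \(1\le r\le n\) and \(\gamma\ge0\). On every doubly stochastic sequence,
\(\|e(k)\|_2^2\le(1-1/\Theta)^k\|e(0)\|_2^2\), with \(\Theta\) as in
\eqref{eq:Theta}. Moreover,
\begin{equation}
    1+\tau_{\rm ds}(n,r,\gamma)\asymp\frac{n(r+\gamma)}{r^2}+\gamma+\ln r.
    \label{eq:ds}
\end{equation}
The lower bound uses only the constant networks \(I\) and \(\one\one^\top/n\),
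and holds for every tie-breaking rule.
\end{theorem}

\begin{proof}
A doubly stochastic matrix has Euclidean norm one. The decay estimate thus
follows from \eqref{eq:descent} and Lemma~\ref{lem:gain}. It gives
\(\tau_{\rm ds}\le2\Theta\), which is the upper bound in \eqref{eq:ds} because
\(\mu:=n(r+\gamma)/r^2\ge1\).

For \(W=\one\one^\top/n\) and \(e(0)=\one\), every residual is a multiple of
\(\one\). As \(s^2/(s+\gamma)\) increases with \(s\), the controller selects
\(r\) agents, and the mean error is multiplied by \(1-1/\mu\) at each step.
Hence \(1+\tau_{\rm ds}\ge\mu\). For \(W=I\) and a single nonzero error, the
factor is \(\gamma/(1+\gamma)\), so \(\tau_{\rm ds}\ge\gamma\). Finally, let
\(L\) be the largest integer allowed in Theorem~\ref{thm:orbit}, or \(0\) if
there is none. Then \(\tau_{\rm ds}\ge L/\ln3\) and
\(\ln r\le\gamma+(L+1)\ln C_0\). These three bounds give \eqref{eq:ds}.
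\end{proof}

\begin{remark}[Saturation]
For fixed \(\gamma\), the right side of \eqref{eq:ds} has order \(n/r+\ln n\).
The worst-case speed is thus proportional to the budget, up to constant
factors, until \(r\) reaches \(n/\ln n\). All further increases together change
it by at most a constant factor.
\end{remark}

\subsection{Settling from Bounded Opinions}

The slow trajectory needs a wide range of error magnitudes. If initial errors
are bounded, the required accuracy limits how many levels can matter. Let
\(T_{\rm set}(\epsilon)\) be the largest possible value of
\(\min\{k:\|e(k)\|_2\le\epsilon\sqrt n\}\) over doubly stochastic sequences and
trajectories with \(\|e(0)\|_\infty\le1\). The error remains below this
threshold afterwards, because \(\|e(k)\|_2\) is nonincreasing.

\begin{theorem}[Order of the worst-case settling time]
\label{thm:settling}
There are absolute constants \(n_0\) and \(\epsilon_0>0\) such that, for
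\(n\ge n_0\), \(0<\epsilon\le\epsilon_0\), \(1\le r\le n\) and
\(0\le\gamma\le1\),
\[
    T_{\rm set}(\epsilon)\asymp
    \Bigl(\frac nr+\min\Bigl\{\ln n,\ln\frac1\epsilon\Bigr\}\Bigr)
    \ln\frac1\epsilon.
\]
\end{theorem}

\begin{proof}
Put \(\lambda=\min\{\ln n,\ln(1/\epsilon)\}\), which may be assumed large. By
Lemma~\ref{lem:threshold}, \(\|c(k)\|_\infty\le1\) for all \(k\). If
\(\|c(k)\|_2<\epsilon\sqrt n\), the trajectory has settled by time \(k+1\).
Otherwise the two parts of Lemma~\ref{lem:gain} give
\(\|c(k)\|_2^2\le C(n/r+\lambda)V^\star\) for an absolute \(C\). The upper
bound follows from \eqref{eq:descent} and \(\|e(0)\|_2^2\le n\).

If \(n/r\ge\lambda\), use \(W=\one\one^\top/n\) and \(e(0)=\one\). The
root-mean-square error is at least the mean error \((1-1/\mu)^k\), where
\(\mu\ge n/r\ge2\). Hence
\(T_{\rm set}(\epsilon)\ge\frac{n}{2r}\ln(1/\epsilon)\).

If \(n/r<\lambda\), let \(L=\lfloor\lambda/(2\ln C_0)\rfloor\). Then
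\((1+\gamma)C_0^L\le2\sqrt n\le n/\ln n\le r\), so Theorem~\ref{thm:orbit}
applies. Its initial state satisfies
\[
    \frac{\|e(0)\|_2^2}{n}\ge\frac{C_0^{-L}}{\lambda}
    \ge\frac{\sqrt\epsilon}{\ln(1/\epsilon)}\ge\epsilon.
\]
Therefore \(\|e(wL)\|_2/\sqrt n\ge3^{-w}\sqrt\epsilon>\epsilon\) for all
integers \(0\le w<\ln(1/\epsilon)/(2\ln3)\). The settling time is thus at least
a constant multiple of \(\lambda\ln(1/\epsilon)\).
\end{proof}

\begin{remark}[Matching pursuit over indicators]
For \(r=n\), the lower bound uses \(W=I\). With \(\gamma=0\), and in the range
of Theorem~\ref{thm:settling}, the worst-case iteration count of matching
pursuit over all indicator vectors, for signals in \([-1,1]^n\), therefore has
order \(\ln(1/\epsilon)\min\{\ln n,\ln(1/\epsilon)\}\). Its best
dimension-free root-mean-square guarantee decays exponentially in \(\sqrt k\)
and not in \(k\).
\end{remark}

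\section{Tracking over General DeGroot Networks}
\label{sec:rs}

A row-stochastic matrix can have Euclidean norm \(\sqrt n\), so
\eqref{eq:descent} alone no longer yields convergence. The coordinatewise
inequality in Lemma~\ref{lem:threshold} allows other measures of error.

\begin{proposition}[Common stationary distribution]
\label{prop:stationary}
Suppose \(\pi^\top W(k)=\pi^\top\) for all \(k\) and some positive vector
\(\pi\), and let \(\kappa=\pi_{\max}/\pi_{\min}\). Then every trajectory has
time constant at most \(2\kappa\Theta\). In particular, tracking is exponential
on every constant strongly connected DeGroot network, for every budget.
\end{proposition}

\begin{proof}
Jensen's inequality gives \(\sum_i\pi_ic_i(k)^2\le\sum_i\pi_ie_i(k)^2\). By
Lemma~\ref{lem:threshold}, each difference \(c_i(k)^2-e_i(k+1)^2\) is
nonnegative. Hence \eqref{eq:descent} and Lemma~\ref{lem:gain} give
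\[
    \sum_i\pi_i\bigl(c_i(k)^2-e_i(k+1)^2\bigr)
    \ge\pi_{\min}V^\star\ge\frac1{\kappa\Theta}\sum_i\pi_ic_i(k)^2.
    \qedhere
\]
\end{proof}

Without a restriction on the network, the worst case can be found almost
exactly.

\begin{theorem}[Square-root law]
\label{thm:rs}
Let \(n\ge3\), \(\gamma\ge0\), and \(N:=\sqrt{(1+\gamma)(n+\gamma)}\).
\begin{enumerate}
\item[(a)] If \(r=n\), every trajectory on every row-stochastic sequence
satisfies
\[
    \|e(k)\|_\infty\le3\exp\Bigl(-\frac{k}{2N+6}\Bigr)\|e(0)\|_\infty.
\]
\item[(b)] \(2N-6\le\tau_{\rm rs}(n,n,\gamma)\le2N+6\).
\item[(c)] If \(r<n\), then \(\tau_{\rm rs}(n,r,\gamma)=\infty\).
\end{enumerate}
The lower bounds use constant networks and hold for every tie-breaking rule.
\end{theorem}

\begin{proof}
(a) For a vector \(c\), put \(P=\max\{0,\max_ic_i\}\),
\(Q=\max\{0,-\min_ic_i\}\), \(M=\max\{P,Q\}\), and
\[
    R:=P+Q+M/N.
\]
A row-stochastic update increases none of these quantities. Consider a control
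step from \(c\ne0\), and use primes for the values after it. By symmetry assume
\(u>0\). Comparison with the best singleton gives
\(u^2(n+\gamma)\ge V^\star\ge M^2/(1+\gamma)\). Together with \eqref{eq:gain},
this yields \(M/N\le u\le P\). By Lemma~\ref{lem:threshold},
\[
    P'\le\max\{P-u,u/2\},\qquad Q'\le\max\{Q,u/2\},\qquad M'\le M.
\]
There are four cases.
\begin{itemize}
\item If \(P\ge3u/2\) and \(Q\ge u/2\), then \(R-R'\ge u\ge(P+Q)/(2N)\).
\item If \(P<3u/2\) and \(Q\ge u/2\), then \(R-R'\ge P-u/2\ge P/2\), and
\(Q\le Nu\le NP\).
\item If \(P\ge3u/2\) and \(Q<u/2\), then \(R-R'\ge Q+u/2\ge Q+P/(2N)\).
\item If \(P<3u/2\) and \(Q<u/2\), then \(P'+Q'\le P\), \(M=P\) and
\(M'\le P/2\), so \(R-R'\ge Q+P/(2N)\).
\end{itemize}
In every case \(R-R'\ge(P+Q)/(2N+2)\). Since \(R\le(1+1/N)(P+Q)\) and
\(N\ge1\),
\[
    R-R'\ge\frac{NR}{2(N+1)^2}\ge\frac{R}{2N+6}.
\]
Now use \(M\le R\le3M\).

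(b) The upper bound follows from (a). For the lower bound we may assume
\(N>3\). Set
\[
    u=\frac1{N-1},\qquad \rho=\sqrt{1-u},\qquad
    f=\frac{(n-1+\gamma)u-1}{n-2}.
\]
Let \(N_1=\sqrt{(1+\gamma)(n-1+\gamma)}\). Then
\(N-N_1=(1+\gamma)/(N+N_1)\le1/2\), so \(u>1/N_1\), and hence \(f>0\). Also
\(N\ge\max\{3,1+\gamma\}\ge2+\gamma/(n-1)\), which gives \(f\le1\). Thus
\(\nu:=(f+\rho)/(1+\rho)\) lies in \([0,1]\). Define a row-stochastic \(W\) by
\[
    (We)_1=e_2,\qquad(We)_2=e_1,\qquad
    (We)_i=\nu e_2+(1-\nu)e_1\quad(i\ge3).
\]
Starting from \(e(0)=(-\rho,1,0,\ldots,0)\) gives
\(c(0)=(1,-\rho,f,\ldots,f)\). By Lemma~\ref{lem:threshold}, the only candidate
supports are \(\{1\}\), \(\{2\}\) and \(\{1,3,\ldots,n\}\). The first two have
gain at most \(1/(1+\gamma)\). The third has action \(u\) and gain
\(u^2(n-1+\gamma)>1/(1+\gamma)\), so it is the unique optimizer. It follows
that \(e_1(1)=\rho^2\), \(e_2(1)=-\rho\), and \(c(1)=-\rho\,c(0)\). The pattern
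repeats, with time constant \(-2/\ln(1-u)\ge2N-4\).

(c) Choose \(0<\eta<r^2/((n-1)(r+\gamma))\). Let agents \(2,\ldots,n\) copy
agent \(1\). Let agent \(1\) put weight \(1-\eta\) on itself and weight
\(\eta\) on the mean of the others. Suppose \(e_1=a>0\) and the mean of the
other errors lies in \([0,a)\), as it does for \(e(0)=(1,0,\ldots,0)\). Then
\((1-\eta)a\le c_1<a\), and all other residuals equal \(a\). Every optimal
support consists of \(r\) agents other than agent \(1\). After the step, agents
\(2,\ldots,n\) have mean error
\[
    a\Bigl(1-\frac{r^2}{(n-1)(r+\gamma)}\Bigr)\in\bigl[0,(1-\eta)a\bigr),
\]
so the hypothesis is reproduced. Hence \(e_1(k)\ge(1-\eta)^k\), and the time
constant is at least \(1/\eta-1\). Let \(\eta\to0\).
\end{proof}

In example (b), many followers with small errors determine the amplitude. The
two agents who generate those errors then receive only a small correction.

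\begin{remark}[FJ dynamics and proper target sets]
For FJ dynamics with an invariant goal, \eqref{eq:loop} holds with
\(\Lambda W(k)\) in place of \(W(k)\), where \(\Lambda\) is diagonal with
entries in \([0,1]\). Multiplication by \(\Lambda\) increases none of the error
measures used above. The upper bounds in
Theorems~\ref{thm:ds}--\ref{thm:rs} and Proposition~\ref{prop:stationary}
therefore remain valid. For a proper target set \(\mathcal T\),
Lemma~\ref{lem:gain} applies with \(n=|\mathcal T|\). The factor
\(\sqrt{1-1/\Theta}\) may then replace the target contraction factor in the
small-gain certificate of \cite{GB}, which makes that certificate depend on the
budget.
\end{remark}

\section{Comparison with a Threshold Rule}
\label{sec:comparison}

The losses above could in principle come from the shared-amplitude actuator. A
successive-approximation rule shows that they do not. The rule starts from a
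bound \(m\ge\|e(0)\|_\infty\) and works in rounds of two stages. Each step of
the first stage applies \(u=m/3\) to the agents with \(c_i>2m/3\), or to any
\(r\) of them if there are more than \(r\). The stage ends with the first step
that serves all of them. The second stage does the same with \(u=-m/3\) and
\(c_i<-2m/3\). Then \(m\) is replaced by \(2m/3\).

\begin{proposition}[Tracking without the myopic loss]
\label{prop:threshold}
Under the threshold rule, \(\|e\|_\infty\le m\) at the start of every round.
If \(r=n\), a round takes two steps on every row-stochastic sequence, so the
time constant is at most \(2/\ln(3/2)<5\). For any \(r\), a round takes at most
\(6n/r\) steps on every doubly stochastic sequence.
\end{proposition}

\begin{proof}
Row-stochastic updates preserve every interval that contains all errors. The
first stage keeps the errors in \([-m,m]\) and ends with them in
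\([-m,2m/3]\). The second ends with them in \([-2m/3,2m/3]\). If \(r=n\), each
stage has one step.

In the doubly stochastic case, Jensen's inequality shows that the network
update does not increase \(\sum_i\max\{e_i-m/3,0\}\). This sum is at most
\(2nm/3\), and each nonfinal step of the first stage lowers it by at least
\(rm/3\). The stage thus has at most \(2n/r+1\le3n/r\) steps. The second stage
is symmetric.
\end{proof}

For \(r=n\) and initial bound \(m\), the total control energy of this rule is
at most \(2(m/3)^2/(1-4/9)=2m^2/5\). Its speed therefore does not rely on an
effort that grows with \(n\).

To illustrate the sizes involved, we evaluate the bounds at \(n=10^6\) and
\(\gamma=1/2\). On doubly stochastic networks, the certificate of \cite{GB}
bounds the time constant by \(3\times10^6\) for every budget. The bound
\(2\Theta\) is below \(36\) for \(r=10^5\) and below \(20\) for \(r=n\). On
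general DeGroot networks with \(r=n\), the worst-case time constant of sparse
OSAOC lies between \(2443\) and \(2456\), whereas that of the threshold rule is
below \(5\).

\section{Conclusion}
\label{sec:conclusion}

For a full target set, a consensus goal, a fixed penalty and large \(n\), the
worst-case time constant of sparse OSAOC has order \(n/r+\ln n\) on doubly
stochastic networks. On general DeGroot networks it is
\(2\sqrt{(1+\gamma)(n+\gamma)}+O(1)\) with a full budget and infinite
otherwise. Both full-budget losses arise because one-step optimization can
prefer a small correction of many agents to a large correction of a few. A rule
that ties the amplitude to a bound on the largest error avoids them.

These are worst-case statements, and the constant \(C_0\) has not been
optimized. We do not show that the logarithmic slowdown occurs for typical
initial opinions. The sharp dependence on the imbalance \(\kappa\) in
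Proposition~\ref{prop:stationary}, and matching bounds for proper target sets,
also remain open.

\end{document}
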